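# The Price of Individual Rationality in Federated Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clustered bandits are meant to deliver two things: similar clients learn faster together, and no client is worse off than it would be alone. However, existing guarantees bound only the total regret and depend on the separation between clusters, which clients do not know. In this work, we show that the two goals conflict and we quantify the conflict. Suppose that each round offers $K\ge3$ independent arms in $\mathbb R^d$, and that every client must have regret at most $B$ over $T$ rounds, whoever its peers are. Then even in a population of identical clients, each client can be forced to incur regret

$$\tilde\Omega\Big(B\,\big(\sqrt{d\min\{K,d\}}\;T/B^2\big)^{\frac{K-1}{K-2}}\Big),$$

for any number of clients and any amount of communication. We match this bound up to logarithms for $K\le\log T$ and for $K\ge d$, with an algorithm in which clients audit the server's models. For $K=2$ the conflict disappears.

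## 1 Introduction

When $N$ clients face the same linear bandit, federated learning divides the regret of each by about $\sqrt N$ (Wang et al., 2020). Blaser, Li and Wang (2024) extend this gain to heterogeneous clients. Their algorithm, HetoFedBandit, explores for a while, clusters the clients with a $\chi^2$ test, and pools data within clusters. Their aim is that every client should do better than it would alone, so that rational clients join.

Their analysis supports this aim only in part. It bounds the total regret, and it sets the exploration length from the unknown cluster separation $\gamma$. Clients must also trust the server, which they point out as a limitation. The natural strengthening would keep the $\sqrt N$ speedup while giving every client its stand-alone guarantee in every environment.

In this paper, we prove that this strengthening is impossible once there are three arms. A client can resemble its peers on all the arms they like and differ on arms they avoid. Only its own rewards can reveal this, so it must keep trying arms that its peers already know to be bad. Adding peers does not reduce this cost.

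Checking a model can be cheaper than learning one, so some speedup can survive. The table gives the best speedup over the stand-alone guarantee that identical clients can be promised, if every client keeps that guarantee in every environment. It ignores logarithms and takes $N\ge d^2$ and $T$ large.

| Arms per round | Stand-alone guarantee | Best speedup |
|---|---|---|
| $K=2$ | $\sqrt{dT}$ | at least $\sqrt N$ |
| $K=3$ | $\sqrt{dT}$ | $d$ |
| $4\le K\le\log T$ | $\sqrt{dT}$ | $d^{(K-1)/(2K-4)}$ |
| $d\le K\le\mathrm{poly}(d)$ | $\sqrt{dT}$ | $1$ |
| $K\ge2^d$ | $d\sqrt T$ | $d$ |

The last four rows are tight. The lower bound allows full centralization and uses only two clusters. The upper bound uses one broadcast per round and protects each client even against a malicious server. It assumes that the arm distribution is known. For $\log T<K<d$, our bounds differ by a factor of at most $\tilde O(d^{1/4})$, and we do not close this gap.

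## 2 Related Work

**Federated and Clustered Bandits:** Gentile et al. (2014) introduced online clustering of linear bandits with independently drawn arms. Liu et al. (2022) and Blaser et al. (2024) gave federated versions. Li et al. (2025) handle unknown $\gamma$ under a minimum eigenvalue condition alone, with a clustering cost of $\tilde O(d/(\gamma^5\lambda_c^2))$ per user. These bounds concern total regret and diverge as $\gamma\to0$. Wang et al. (2023) exploit the fact that any rule for choosing among $K$ independent arms explores a little. The same fact produces our exponent $(K-1)/(K-2)$.

**Bandits with Untrusted Advice:** The closest lower bound is due to Lattimore (2015). With $d$ unstructured arms, regret $R$ against a favored arm and worst-case regret $B$ satisfy $RB=\Omega(dT)$. Cutkosky et al. (2022) show that $RB=\tilde\Theta(dT)$ on the unit ball, and Cheung and Lyu (2024) prove a related impossibility for biased offline data. Our lower bound follows Lattimore's outline, and for $K\ge d$ it is essentially his bound. The new regime is $K<d$. There the product law fails, and one must control a learner that chooses which contexts to test. Our upper bound also attains $RB=\tilde O(dT)$ for arbitrary arm distributions, with advice that is itself learned online.

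**Testing and Verification:** Detecting a dense linear signal costs $\sqrt d$ where estimating it costs $d$ (Ingster et al., 2010). Foster et al. (2019) use such a gap for model selection, and Marinov and Zimmert (2021) derive model selection lower bounds from testing. Choosing which points of a random pool to label is active testing (Balcan et al., 2012). Auditing an untrusted learner follows Goldwasser et al. (2021). Our algorithm also borrows policy elimination with low-variance designs (Dudík et al., 2011), the view of policies as arms of a linear bandit (Hanna et al., 2023), and Levin's multi-scale sampling (see Goldreich, 2017).

## 3 Methodology

We first state the model, then describe the algorithm, and then give the lower and upper bounds.

### 3.1 Problem Setting

There are $N$ clients and one server. Client $i$ has an unknown parameter $\theta_i^*$ in the unit ball of $\mathbb R^d$. In each round $t\le T$ it sees a set $\mathcal A_{t,i}$ of $K$ arms, picks $x_{t,i}$, and observes $\langle x_{t,i},\theta_i^*\rangle$ plus independent $\mathcal N(0,1)$ noise. Its regret is

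$$R_i=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_{t,i}}\langle x,\theta_i^*\rangle-\langle x_{t,i},\theta_i^*\rangle\Big).$$

Clients may upload sufficient statistics. In each round the server may send one model to a set of clients. We take $d,K,N\ge2$ and $T\ge3$, and write $\bar K=\min\{K,d\}$. The assumptions follow Blaser et al. (2024).

**Assumption 1 (Cluster structure).** The clients are partitioned into clusters $C_1,\dots,C_M$. Parameters in one cluster are within $\epsilon=1/(N\sqrt T)$ of each other. Parameters in different clusters are at least $\gamma>0$ apart, with $\gamma=\infty$ if $M=1$.

**Assumption 2 (Context regularity).** All arms are independent draws from a distribution $\nu$ on the unit ball, and $\mathbb E_\nu[xx^\top]$ has minimum eigenvalue $\lambda_c>0$.

The partition and $\gamma$ are unknown. We take $\nu$ to be known and finitely supported, and no bound depends on the size of its support. This strengthens the lower bound and restricts the upper bound.

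**Definition.** An algorithm is *$B$-safe* for $\nu$ if $R_i\le B$ for every client $i$ and every choice of $\theta_1^*,\dots,\theta_N^*$.

Let $R_{\rm solo}$ be the minimax regret of a single client. It is $\tilde O(d\sqrt T)$ for every $K$ (Abbasi-Yadkori et al., 2011), and $\tilde O(\sqrt{dT})$ for polynomially many arms (Li et al., 2019). Individual rationality corresponds to taking $B$ of this order. The notation $\tilde O$ hides factors polylogarithmic in $d$, $N$ and $T$.

### 3.2 Algorithm: AuditFedBandit

Each client keeps two sets of policies. The outer set $Q_j$ shrinks only as fast as the client's own data can justify, and the client never plays outside it. The inner set $Q_j'$ shrinks at the rate the server claims, and it supplies most of the actions.

**Policies.** A policy maps an arm set to a distribution over its arms. We identify it with the density $\rho$, relative to $\nu$, of the arm it selects. These densities form a polytope $\mathcal P$. A selected arm must have been offered, and an arm in $S$ must be selected when all $K$ arms lie in $S$. Hence every $\rho\in\mathcal P$ satisfies

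$$\rho\le K,\qquad \mathbb E_\nu[\rho\,\mathbf 1_S]\ge\nu(S)^K\quad\text{for all }S.\tag{1}$$

For a polytope $Q\subseteq\mathcal P$, define

$$v_\theta(\rho)=\mathbb E_\nu[\rho(x)\langle x,\theta\rangle],\qquad|\delta|_Q=\max_{\rho\in Q}|v_\delta(\rho)|,\qquad\|\delta\|_\rho^2=\mathbb E_\nu[\rho(x)\langle x,\delta\rangle^2],$$

$$\mathrm{Elim}(Q,\theta,g)=\Big\{\rho\in Q:\ v_\theta(\rho)\ge\max_{\rho'\in Q}v_\theta(\rho')-2g\Big\}.$$

Let $L=10\log(2dNT)$ and $\beta=(K-2)/(K-1)$.

**Lemma 1 (Designs).** Let $Q\subseteq\mathcal P$ be a nonempty polytope. Each inequality below holds for all $\delta\in\mathbb R^d$ simultaneously.

- (a) Some finitely supported distribution $\xi$ on $Q$, with mean $p$, satisfies $|\delta|_Q^2\le d\,\mathbb E_{\rho\sim\xi}[v_\delta(\rho)^2]\le d\|\delta\|_p^2$.
- (b) Some $\pi\in Q$ satisfies $|\delta|_Q^2\le\bar K\|\delta\|_\pi^2$.
- (c) For any $\pi\in\mathcal P$ and $\alpha\in[1/T,1]$, there is $p\in Q$ such that $\mu=(\pi+\alpha p)/(1+\alpha)$ satisfies $|\delta|_Q^2\le6KL\alpha^{-\beta}\|\delta\|_\mu^2$.

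The proof is in Appendix B. Exploring at rate $\alpha$ normally inflates variance by $1/\alpha$. Part (c) reduces this to $\alpha^{-\beta}$, because by (1) any policy $\pi$ already covers most arms.

**Parameters.** The inputs are $B$ and an exploration length $T_0$. Let $C_0$ be the constant of Lemma 5 in Appendix A, and let $C$ be a sufficiently large absolute constant. Set

$$\alpha_1=\Big(\frac{CL^2K\sqrt d\,T}{B^2}\Big)^{\frac{K-1}{K-2}},\qquad\alpha_2=\frac{CL^4dT}{B^2},\qquad\alpha=\max\Big\{\frac1T,\ \min\{\alpha_1,\alpha_2\}\Big\},$$

with $\alpha_1=0$ if $K=2$. Clients use the $\chi^2$ audit if $\alpha_1\le\alpha_2$, and the sampling audit otherwise. All least squares estimates are constrained to the unit ball. All ties are broken by a common deterministic rule.

**Cluster Estimation.** Each client plays uniformly for $T_0$ rounds and uploads its statistics. The server links two clients if their estimates are within $2r$, where $r=\sqrt{C_0dL/(\lambda_cT_0)}$. The connected components are the estimated clusters.

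**Audited Learning Phase.** Start with $Q_1=Q_1'=\mathcal P$. In epoch $j=1,2,\dots$, put $m_j=2^{j-1}T_0$ and $g_j=B/(240\sqrt{Tm_j})$. Each client proceeds as follows.

1. *Design.* Take $\pi_j$ from Lemma 1(b) for $Q_j'$. Take $p_j\in Q_j$ from Lemma 1(c) for the $\chi^2$ audit, or from Lemma 1(a) for the sampling audit. Let $\mu_j=(\pi_j+\alpha p_j)/(1+\alpha)$.
2. *Train.* Play $\mu_j$ for $m_j$ rounds and upload the statistics of these rounds.
3. *Wait.* Play $\mu_j$ for $m_j$ rounds. Meanwhile the server serves one estimated cluster $\hat C$ per round. It sends the pooled estimate $\hat\theta_j$ and the radius $e_j=\sqrt{2\bar KC_0dL/(|\hat C|m_j)}$.
4. *Audit.* Spend $m_j$ fresh rounds testing $\hat\theta_j$. Play $\mu_j$ in any round the test does not use.
5. *Update.* Set $Q_{j+1}=\mathrm{Elim}(Q_j,\hat\theta_j,g_j)$ and $Q_{j+1}'=\mathrm{Elim}(Q_j',\hat\theta_j,e_j)\cap Q_{j+1}$.

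The client leaves if step 3 brings no estimate in the unit ball with a radius, if the audit fails, or if $Q_{j+1}'$ is empty. It then runs a stand-alone algorithm with regret at most $B/2$.

**The $\chi^2$ Audit.** Play $\mu_j$ for $m_j$ rounds and collect $(X,y)$. Let $P$ project onto the column space of $X$. The audit passes if

$$Z:=\|P(y-X\hat\theta_j)\|^2-\operatorname{rank}X\le(3C_0+14)\sqrt d\,L.$$

**The Sampling Audit.** If $g_j\ge2$, the audit passes. Otherwise let $J=\lceil\log_2(2d)\rceil$, and for each level $l=0,\dots,J-1$ put

$$\omega_l=\frac{2^l}{2dJ},\qquad t_l=g_j2^{-(l+1)/2}.$$

At level $l$, draw $\lceil32L/\omega_l\rceil$ policies from the design $\xi$ of $Q_j$ and play each for $\lceil160L/t_l^2\rceil$ rounds. Flag a policy if its average residual $y-\langle x,\hat\theta_j\rangle$ exceeds $t_l/2$ in absolute value. The audit fails if some level has at least $16L$ flags.

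### 3.3 Theoretical Results

Our main result applies to every algorithm, including centralized ones that see all data immediately.

**Theorem 2 (Price of Safety).** There is an absolute constant $c>0$ with the following property. Let $K\ge3$ and $\sqrt{dT}\le B\le cT^{2/3}/\log T$, and put $\ell=\sqrt{\log(eB^2/T)}$. There are a distribution $\nu$ satisfying Assumption 2 and a parameter $\theta^\circ$ such that, when all clients have parameter $\theta^\circ$, every $B$-safe algorithm has

$$R_i\ \ge\ c\,B\left(\frac{\sqrt{d\bar K}\;T}{\ell B^2}\right)^{\frac{K-1}{K-2}}\qquad\text{for every client }i.$$

The proof, in Appendix C, uses safety only in environments where one client differs from all the others. For the upper bound, we first show that audits reject harmful models and accept accurate ones.

**Lemma 3 (Audit Correctness).** Suppose $B\ge CL^2\sqrt{dT}$. Condition on the history before client $i$ audits $\hat\theta_j$, and let $\delta=\theta_i^*-\hat\theta_j$. With probability at least $1-8dTe^{-L}$:

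- (a) if the audit passes, then $|\delta|_{Q_j}\le g_j$;
- (b) if $\|\delta\|_{\mu_j}^2\le C_0L/m_j$, then the audit passes.

Moreover, the sampling audit uses at most $\alpha m_j\le m_j$ rounds.

**Theorem 4 (Regret and Communication Cost).** Let $1\le T_0\le\sqrt T$ and $2R_{\rm solo}+CL^2\sqrt{dT}\le B\le T$.

- (a) A client that follows AuditFedBandit has $R_i\le B$, whatever the server and the other clients do.
- (b) Suppose everyone follows it and $T_0\ge\max\{M,\ CdL/(\lambda_c\gamma^2)\}$. Then every client in a cluster with $|C_k|\ge d$ has

$$R_i=O\left(T_0+\sqrt{\frac{d\bar KLT}{|C_k|}}+B\min\{\alpha_1,\alpha_2\}\right).$$

In total, $O(Nd^2\log T)$ scalars are communicated.

The proofs are in Appendices D and E.

**Remark.** The first term in (b) pays for clustering and waiting. The second, summed over a cluster, is at most the $\tilde O(d\sqrt{|C_k|T})$ term of Blaser et al. (2024). The third is the price of safety. Choosing $T_0$ too small can forfeit (b), but it never affects (a).

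To compare the two theorems, define the best regret that a safe algorithm can promise to identical clients:

$$F(B)=\sup_\nu\ \inf_{B\text{-safe}}\ \sup_\theta\ \max_iR_i(\theta,\dots,\theta).$$

Here $M=1$, so $T_0=1$ suffices. Let $B$ lie in the ranges of both theorems for every $\nu$, and let $N\ge d$. In Cases 2 and 3, let $N$ be large enough that the last term of Theorem 4(b) dominates. For the values of $B$ in the table of Section 1, $N\ge d^2$ is enough.

**Case 1 – Two arms:** Since $\alpha_1=0$, we get $F(B)=\tilde O(1+\sqrt{dT/N})$. Safety is compatible with the full speedup.

**Case 2 – Few arms:** For $3\le K\le\log T$,

$$F(B)=\tilde\Theta\Big(B\big(\sqrt d\,T/B^2\big)^{\frac{K-1}{K-2}}\Big).$$

For example, three arms give $F(B)=\tilde\Theta(dT^2/B^3)$.

**Case 3 – Many arms:** The base of the power in Theorem 2 lies in $[1/T,1]$. For $K\ge\log T$, replacing the exponent by $1$ therefore changes only the constant, and

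$$\tilde\Omega\big(\sqrt{d\bar K}\,T/B\big)\le F(B)\le\tilde O\big(\min\{K\sqrt d,d\}\,T/B\big).$$

The two sides agree for $K\ge d$, and their ratio is always $\tilde O(d^{1/4})$.

Theorem 2 also shows what the full speedup costs. Let $K\ge\max\{d,\log T\}$. Suppose an algorithm has total regret $\tilde O(d\sqrt{NT})$ on identical clients, which is the single-cluster rate of HetoFedBandit. For $d^2\ll N\ll T^{1/3}$, it must then give some client regret $\tilde\Omega(\sqrt{NT})$ in a two-cluster environment. This grows with the size of the federation and exceeds the $\tilde O(d\sqrt T)$ that the client could secure alone.

## 4 Conclusion

With at least three arms per round, protecting each client caps the worst-case speedup of federation at a level that does not grow with the number of clients. We determined the cap up to logarithms for few arms and for many arms. Client-side audits attain it, so in these regimes guarding against a malicious server costs no more, up to logarithms, than guarding against honest but different peers.

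The exact rate for $\log T<K<d$ remains open. Our algorithm also needs $\nu$ and optimizes over sets of policies. We do not claim an efficient implementation or a version for unknown $\nu$.

## Appendix A. Technical Lemmas

We use three standard facts.

- **Chernoff bound.** If $Y$ is a sum of independent variables in $[0,4]$, then each of $Y\ge\mathbb EY/2-4z$ and $Y\le2\mathbb EY+4z$ holds with probability at least $1-e^{-z}$.
- **Laurent and Massart (2000).** Each of $\chi_n^2-n$ and $n-\chi_n^2$ is at most $2\sqrt{nz}+2z$ with probability at least $1-e^{-z}$.
- **Kiefer and Wolfowitz (1960).** Every compact $\Phi\subset\mathbb R^d$ carries a finitely supported distribution $\xi$ with $\max_{\phi\in\Phi}\langle\phi,\delta\rangle^2\le d\,\mathbb E_{\phi\sim\xi}\langle\phi,\delta\rangle^2$ for all $\delta$.

**Lemma 5 (Least Squares).** There is an absolute constant $C_0$ such that the following holds. Let $\hat\theta$ be the constrained estimate from $n\le NT$ independent rounds of a policy $\mu$ with parameter $\theta$. With probability at least $1-2e^{-L}$, we have $\|\hat\theta-\theta\|_\mu^2\le C_0dL/n$.

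*Proof.* Let $\eta$ be the noise vector and $\delta=\hat\theta-\theta$. Optimality gives $\|X\delta\|^2\le2\langle P\eta,X\delta\rangle$. Hence $\|X\delta\|^2\le4\|P\eta\|^2=O(d+L)$ with probability at least $1-e^{-L}$.

The ball of radius $2$ has a $(1/n)$-net with at most $(5n)^d$ points. Apply the Chernoff bound with $z=2dL$ at each of them. With probability at least $1-e^{-L}$, all net points $u$ satisfy $n\|u\|_\mu^2\le2\|Xu\|^2+16dL$. Moving $u$ by $1/n$ within the ball changes each of $n\|u\|_\mu^2$ and $\|Xu\|^2$ by at most $4$. Thus $n\|\delta\|_\mu^2=O(dL)$. ∎

**Lemma 6 (Adaptive Testing).** Fix $s_1,\dots,s_n\in\{\pm1\}^D$ such that $\|\sum_{a\in I}s_as_a^\top\|\le\Lambda$ whenever $|I|=m$. A randomized procedure adaptively queries $m$ distinct indices. Under $\mathbb P_0$, the answers are independent $\mathcal N(0,1)$ variables. Under $\mathbb P_1$, a vector $w\sim\mathcal N(0,\tau^2I)$ is drawn once, and query $a$ returns $\langle s_a,w\rangle+\mathcal N(0,1)$. Then the laws of the transcript satisfy

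$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\tau^4mD\Lambda/2.$$

*Proof.* Include the procedure's randomness in the transcript. Let $V=\sum s_as_a^\top$ and $S=\sum y_as_a$, summed over the queries, where $y_a$ is the answer. The query rule cancels in the likelihood ratio, so

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\mathbb E_w\,e^{\langle S,w\rangle-w^\top Vw/2}=\det(I+\tau^2V)^{-1/2}\exp\Big(\frac{\tau^2}2S^\top(I+\tau^2V)^{-1}S\Big).$$

On every transcript, $\log\det(I+\tau^2V)\le\tau^2\operatorname{tr}V=\tau^2mD$ and $(I+\tau^2V)^{-1}\succeq(1-\tau^2\Lambda)I$. Under $\mathbb P_0$, the vector $S$ is a sum of martingale differences, so $\mathbb E_0\|S\|^2=mD$. Therefore

$$2\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\tau^2mD-\tau^2(1-\tau^2\Lambda)mD=\tau^4mD\Lambda.\qquad∎$$

**Lemma 7 (Random Pools).** Let $s_1,\dots,s_n$ be independent and uniform on $\{\pm1\}^D$, and let $1\le m\le n$. With probability at least $0.99$, the hypothesis of Lemma 6 holds with $\Lambda=O(D+m\log(en/m))$.

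*Proof.* For a unit vector $u$, sub-Gaussianity gives $\mathbb E\,e^{\langle s,u\rangle^2/4}\le\sqrt2$. So for fixed $I$ and $u$,

$$\mathbb P\Big(\sum_{a\in I}\langle s_a,u\rangle^2\ge z\Big)\le2^{m/2}e^{-z/4}.$$

Take a union bound over the at most $(en/m)^m$ sets $I$ and a $1/4$-net of the sphere with at most $9^D$ points. The operator norm is at most twice the maximum of the quadratic form over this net. ∎

## Appendix B. Proof of Lemma 1

**(a)** Apply the Kiefer–Wolfowitz theorem to $\{\mathbb E_\nu[\rho(x)x]:\rho\in Q\}$. The second inequality is Jensen's.

For the other parts, note that by (1) every policy is positive on the support of $\nu$. For any positive function $f$, Cauchy–Schwarz and $\rho\le K$ give

$$v_\delta(\rho)^2\le K\,\mathbb E_\nu[\rho/f]\;\mathbb E_\nu[f\langle x,\delta\rangle^2].\tag{2}$$

**(b)** If $d\le K$, use (a). Otherwise let $\pi$ maximize $\mathbb E_\nu\log\pi$ over $Q$. First-order optimality gives $\mathbb E_\nu[\rho/\pi]\le1$ for all $\rho\in Q$. Apply (2) with $f=\pi$.

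**(c)** Let $p$ maximize $\mathbb E_\nu\log(\pi+\alpha p)$ over $Q$, and put $f=\pi+\alpha p$. First-order optimality gives, for all $\rho\in Q$,

$$\mathbb E_\nu[\rho/f]\le\mathbb E_\nu[p/f]\le\mathbb E_\nu\min\{K/\pi,\ 1/\alpha\}.$$

Let $S_z=\{K/\pi>z\}$. By (1), $\nu(S_z)^K\le\mathbb E_\nu[\pi\mathbf 1_{S_z}]\le(K/z)\nu(S_z)$. Hence $\nu(S_z)\le(K/z)^{1/(K-1)}\le2z^{\beta-1}$, and

$$\mathbb E_\nu[\rho/f]\le1+\int_1^{1/\alpha}2z^{\beta-1}dz\le1+2\alpha^{-\beta}\log T\le3L\alpha^{-\beta}.$$

Since $f\le2\mu$, inequality (2) gives the claim. ∎

## Appendix C. Proof of Theorem 2

### C.1 The Instance

Let $\kappa$ be a small absolute constant, and choose $c$ small in terms of $\kappa$. Write $h=\sqrt{d\bar K}$ and set

$$u=\frac{hT}{\ell B^2}\le1,\qquad q=\kappa^2u^{1/(K-2)},\qquad\Delta=\frac{160B}{qT}.$$

Index the coordinates by $0,\dots,d-1$, and let $\mathbf e_0$ be the first basis vector. Split coordinates $1,\dots,d-1$ into $b=\min\{K,d-1\}$ blocks. Their sizes are $D_j\in\{D,D+1\}$, where $D=\lfloor(d-1)/b\rfloor$. Then $b^2D\ge b(d-1)/2\ge h^2/8$, so $b\sqrt D\ge h/3$.

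A draw from $\nu$ is the zero vector with probability $1-q$. Otherwise, choose a uniform block $j$ and a uniform sign vector $s$ supported on that block, and return the *block-$j$ arm*

$$x=\big(\mathbf e_0+s/\sqrt{D_j}\big)/\sqrt2.$$

Assumption 2 holds with $\lambda_c\ge q/(4d)$. Let $\theta^\circ=-\sqrt2\,\Delta\,\mathbf e_0$, so that every nonzero arm has mean reward $-\Delta$. Finally, let

$$m=\big\lfloor\kappa\sqrt D/(\ell\Delta^2)\big\rfloor.$$

We record four estimates. We have $q\ge\kappa^2u$, $h\ge\sqrt d$ and $1\le\ell^2\le\log T$. The upper limit on $B$ therefore gives

$$\Delta\le\frac{160\,\ell B^3}{\kappa^2hT^2}\le\frac{\kappa}{\ell\sqrt d}.\tag{3}$$

In particular $m\ge1$, and so $m\ge\kappa\sqrt D/(2\ell\Delta^2)$. Since $q^K\le\kappa^2uq^2$, for small $\kappa$ we get

$$bm\ge\frac{\kappa h}{6\ell\Delta^2}=\frac{\kappa\,uq^2T}{6\cdot160^2}\ge200\,Tq^K.\tag{4}$$

Since $\sqrt D\,T\le B^2$,

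$$1\le m\le\kappa qT.\tag{5}$$

Lastly, suppose $K<d-1$. Then $K\le B^2/T$, and we always have $1/u\le\ell B^2/T$. So $TK/m\le2TK\ell\Delta^2/\kappa=O(\kappa^{-5}(eB^2/T)^7)$, which gives

$$\log(eTK/m)=O\big(\ell^2\log(1/\kappa)\big).\tag{6}$$

### C.2 Small Regret Leaves a Block Untested

Fix a $B$-safe algorithm and a client $i$. Let $\mathbb P_0$ be the law when all parameters equal $\theta^\circ$. We will show that under $\mathbb P_0$,

$$R_i\ge\Delta bm/200.\tag{7}$$

By (4), the right side is $\Omega(\kappa uqB)=\Omega(\kappa^3u^{(K-1)/(K-2)}B)$. So (7) proves the theorem.

Suppose (7) fails. Let $U_j$ count the block-$j$ arms that client $i$ pulls. Pulling a nonzero arm costs $\Delta$ unless all $K$ offered arms are nonzero. Thus

$$R_i\ge\Delta\Big(\sum_j\mathbb E_0U_j-Tq^K\Big).$$

With (4), this gives $\sum_j\mathbb E_0U_j<bm/100$. By Markov's inequality, some block $j$ has

$$\mathbb P_0(U_j\le m)\ge0.99.$$

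### C.3 A Deviation in That Block Goes Unnoticed

Draw $w\sim\mathcal N(0,\tau^2I)$ on block $j$, with $\tau^2=(40\Delta)^2/D_j$. Give client $i$ the parameter $\theta^w=\theta^\circ+\sqrt{2D_j}\,w$ and leave the other clients unchanged. Let $\mathbb P_1$ be the resulting law. For client $i$, a block-$j$ arm with signs $s$ now has mean $-\Delta+\langle s,w\rangle$. All other rewards in the system keep their distribution.

Assign an independent sign vector to each of the $TK$ arm slots of client $i$, to be used if that slot holds a block-$j$ arm. Given these vectors, a procedure as in Lemma 6 can decide whether $U_j\le m$. It simulates the entire system and makes one query whenever client $i$ pulls a block-$j$ arm. It stops if an $(m+1)$-st such pull is requested, and it pads to $m$ queries if fewer occur.

If $K\ge d-1$, then $D_j=1$ and we may take $\Lambda=m$. Lemma 6 bounds the divergence by $O(\Delta^4m^2)=O(\kappa^2)$.

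If $K<d-1$, we use Lemma 7. With probability at least $0.99$ over the sign vectors, the divergence is

$$O\Big(\Delta^4m+\frac{\Delta^4m^2\log(eTK/m)}D\Big)=O\big(\kappa^2\log(1/\kappa)\big),$$

by (3), (6) and the definition of $m$.

For small $\kappa$, Pinsker's inequality bounds the conditional total variation distance by $0.01$ in both cases. Therefore

$$\mathbb P_1(U_j\le m)\ge0.97.$$

### C.4 The Deviation Is Costly

Let $W$ be the event $4\Delta\le\|w\|\le400\Delta$. For every $n\ge1$, we have $\mathbb P(\chi_n^2\le n/100)\le(e/100)^{n/2}<0.17$ and $\mathbb P(\chi_n^2\ge100n)\le0.01$. So $\mathbb P_1(W)\ge0.8$.

On $W$, inequality (3) gives $\|\theta^w\|=O(\sqrt d\,\Delta)\le1$. The environment is then valid, with two clusters at distance at least $4\Delta>\epsilon$.

Fix $w\in W$. Since $\mathbb E\langle s,w\rangle^4\le3\|w\|^4$, the Paley–Zygmund inequality and symmetry give $\mathbb P_s(\langle s,w\rangle\ge\|w\|/2)\ge3/32$. Call a block-$j$ arm with such signs *good*. A good arm has mean reward at least $\Delta$. As $K\ge b$, an arm set contains a good arm with probability at least

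$$1-\Big(1-\frac{3q}{32b}\Big)^K\ge1-e^{-3q/32}\ge\frac q{20}.$$

Let $H$ count the rounds in which client $i$ is offered a good arm. By (5), $qT\ge1/\kappa$. A Chernoff bound then gives $H\ge qT/40$ with probability at least $0.99$.

In each of these rounds, any choice other than a block-$j$ arm costs at least $\Delta$. Suppose that $W$, $\{U_j\le m\}$ and $\{H\ge qT/40\}$ all hold. By (5), the pseudo-regret of client $i$ is at least

$$\Delta(qT/40-m)\ge\Delta qT/80=2B.$$

The three events hold together with probability at least $0.97-0.2-0.01>1/2$. Hence $R_i>B$ for some fixed $w\in W$. This contradicts safety and proves (7). ∎

## Appendix D. Proof of Lemma 3

We drop the index $j$. Recall that $mg^2=B^2/(240^2T)$ and $\|\delta\|\le2$. The assumption on $B$ gives $\alpha_2\le1$, so $\alpha\le1$.

### D.1 The $\chi^2$ Audit

Let $Y=\|X\delta\|^2$ and let $\eta$ be the noise vector. Then

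$$Z=Y+2\langle X\delta,\eta\rangle+\big(\|P\eta\|^2-\operatorname{rank}X\big).$$

The noise is independent of $X$. Except with probability $2e^{-L}$, the cross term is at most $2\sqrt{2YL}\le Y/2+4L$ in absolute value. Together with the facts in Appendix A, this shows that with probability at least $1-6e^{-L}$,

$$|Z-Y|\le Y/2+8\sqrt d\,L,\qquad m\|\delta\|_\mu^2/2-4L\le Y\le2m\|\delta\|_\mu^2+4L.$$

If $m\|\delta\|_\mu^2\le C_0L$, then $Z\le(3C_0+14)\sqrt d\,L$. This proves (b).

If the audit passes, the same inequalities give $m\|\delta\|_\mu^2=O(\sqrt d\,L)$. By Lemma 1(c),

$$m|\delta|_Q^2=O\big(K\sqrt d\,L^2\alpha^{-\beta}\big).$$

For $K\ge3$, we have $\alpha^\beta\ge\alpha_1^\beta=CL^2K\sqrt d\,T/B^2$. For $K=2$, we have $\beta=0$ and $B^2/T\ge C^2L^4d$. In both cases the right side is at most $mg^2$ for large $C$. This proves (a).

### D.2 The Sampling Audit

Here $\alpha\ge\alpha_2$, so

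$$\alpha mg^2\ge CL^4d/240^2.\tag{8}$$

If $g\ge2$, all claims are immediate. Otherwise each level takes $O(L^2/(\omega_lt_l^2))=O(dJL^2/g^2)$ rounds. Since $J\le L$, inequality (8) bounds the total by $\alpha m$.

Under a policy $\rho$, a residual has mean $v_\delta(\rho)$ and is sub-Gaussian with variance proxy $5$. Except with probability $2Te^{-L}$, every average at every level $l$ is therefore within $t_l/4$ of its mean. Assume this holds.

For (a), suppose $|\delta|_Q>g$. The variable $A=v_\delta(\rho)^2/|\delta|_Q^2$, with $\rho\sim\xi$, lies in $[0,1]$. By Lemma 1(a),

$$\frac1d\le\mathbb EA\le\frac1{2d}+\sum_{l<J}2^{-l}\,\mathbb P(A>2^{-l-1}).$$

So $\mathbb P(A>2^{-l-1})\ge\omega_l$ for some $l$. Such policies have $|v_\delta(\rho)|>t_l$ and are flagged. Level $l$ draws at least $32L$ of them in expectation, and at least $16L$ except with probability $e^{-4L}$. The audit then fails.

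For (b), suppose $\|\delta\|_\mu^2\le C_0L/m$. Since $\mu\ge\alpha p/2$, Lemma 1(a) gives $\mathbb E_\xi[v_\delta(\rho)^2]\le2C_0L/(\alpha m)$. A flag at level $l$ requires $|v_\delta(\rho)|>t_l/4$. By Markov's inequality and (8), this has $\xi$-probability at most

$$\frac{64C_0L\,2^l}{\alpha mg^2}\le\frac{\omega_l}{16}.$$

Each level draws at most $3L$ such policies in expectation. It draws $16L$ or more with probability at most $(3e/16)^{16L}\le e^{-L}$. A union bound over the $J\le2d$ levels finishes the proof. ∎

## Appendix E. Proof of Theorem 4

Fix client $i$. Let $\rho^*$ be its optimal policy, and write $\mathrm{gap}(\rho)=v_{\theta_i^*}(\rho^*)-v_{\theta_i^*}(\rho)\le2$. Until the client leaves, it chooses each round's policy before seeing the arms. Its regret up to that time is therefore the expected sum of the gaps. The triangle inequality gives the following fact.

**(E)** If $\rho^*\in Q$ and $|\theta_i^*-\hat\theta|_Q\le g$, then $\mathrm{Elim}(Q,\hat\theta,g)$ contains $\rho^*$, and all its members have gap at most $4g$.

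Every epoch that starts has $m_j\le T$, so $\sum_j\sqrt{m_j}\le3.5\sqrt T$. By the choice of $L$, all applications of Lemmas 3 and 5 below succeed together except with probability $T^{-4}$.

### E.1 Safety

Whatever the server does, $\hat\theta_j$ is fixed before the audit data are drawn, so Lemma 3(a) applies. By induction and (E), $\rho^*\in Q_j$ for as long as the client stays. For $j\ge2$, all policies in $Q_j$ have gap at most $4g_{j-1}$.

Every policy played in epoch $j$ lies in $Q_j$, because $Q_j'\subseteq Q_j$ and $Q_j$ is convex. The epochs $j\ge2$ thus cost at most

$$\sum_{j\ge2}12m_jg_{j-1}=\frac{12\sqrt2\,B}{240\sqrt T}\sum_{j\ge2}\sqrt{m_j}\le\frac B4.$$

The first $4T_0$ rounds and the failure event cost at most $8\sqrt T+2\le B/4$. The rounds after leaving cost at most $B/2$. Hence $R_i\le B$.

### E.2 Regret Within a Cluster

First suppose that parameters are identical within each cluster. By Lemma 5, every initial estimate is within $r$ of its parameter. The condition on $T_0$ gives $\gamma>4r$, so the estimated clusters are correct. Since $M\le T_0\le m_j$, every cluster is served during each waiting step.

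Let $i\in C_k$ with $|C_k|\ge d$. We claim that at the start of each epoch $j$, all members of $C_k$ are present, hold the same two sets, and have $\rho^*\in Q_j'$. This is true for $j=1$.

If it is true for $j$, all members play the same $\mu_j$. Lemma 5 then gives, for $\delta=\theta_i^*-\hat\theta_j$,

$$\|\delta\|_{\mu_j}^2\le\frac{C_0dL}{|C_k|m_j}\le\frac{C_0L}{m_j}.$$

By Lemma 3, all their audits pass and $|\delta|_{Q_j}\le g_j$. Since $\mu_j\ge\pi_j/2$, Lemma 1(b) also gives $|\delta|_{Q_j'}\le e_j$. Applying (E) to both sets proves the claim for $j+1$. It also shows that all policies in $Q_{j+1}'$ have gap at most $4e_j$.

Thus $\mathrm{gap}(\mu_j)\le4e_{j-1}+4\alpha g_{j-1}$ for $j\ge2$. The sampling audit adds at most $\alpha m_j$ rounds of gap at most $4g_{j-1}$. Summing over epochs, with probability at least $1-T^{-4}$ client $i$ stays and its gaps sum to

$$O\Big(T_0+\sqrt{d\bar KLT/|C_k|}+\alpha B\Big).\tag{9}$$

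Now consider a general environment, with law $\mathbb P$. Let $\mathbb P'$ be the law when every parameter is replaced by that of a fixed member of its cluster, taking $i$ as the member of $C_k$. The previous argument applies to $\mathbb P'$.

Each of the $NT$ Gaussian rewards has its conditional mean shifted by at most $\epsilon$. Hence

$$\mathbb E'\big[(d\mathbb P/d\mathbb P')^2\big]\le e^{NT\epsilon^2}\le e.$$

By Cauchy–Schwarz, the event that client $i$ leaves or exceeds (9) has $\mathbb P$-probability at most $\sqrt e\,T^{-2}$. It contributes $O(1)$ regret. Finally, $B\le T$ gives $\alpha B\le1+B\min\{\alpha_1,\alpha_2\}$, which proves (b).

### E.3 Communication Cost

There are $O(\log T)$ epochs. In the clustering step and in each epoch, a client uploads $O(d^2)$ scalars and receives at most $d+1$. ∎

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
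- M.-F. Balcan, E. Blais, A. Blum and L. Yang. Active property testing. FOCS, 2012.
- E. Blaser, C. Li and H. Wang. Federated linear contextual bandits with heterogeneous clients. arXiv:2403.00116, 2024.
- W. C. Cheung and L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. ICML, 2024.
- A. Cutkosky, C. Dann, A. Das and Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. ALT, 2022.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin and T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
- D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
- C. Gentile, S. Li and G. Zappella. Online clustering of bandits. ICML, 2014.
- O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
- S. Goldwasser, G. Rothblum, J. Shafer and A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS, 2021.
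- O. Hanna, L. Yang and C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. COLT, 2023.
- Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
- Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- Z. Li, M. Liu, X. Dai and J. C. S. Lui. Demystifying online clustering of bandits: Enhanced exploration under stochastic and smoothed adversarial contexts. ICLR, 2025.
- X. Liu, H. Zhao, T. Yu, S. Li and J. C. S. Lui. Federated online clustering of bandits. arXiv:2208.14865, 2022.
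- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- Y. Wang, J. Hu, X. Chen and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. ICLR, 2020.
- Z. Wang, J. Xie, X. Liu, S. Li and J. C. S. Lui. Online clustering of bandits with misspecified user models. NeurIPS, 2023.
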